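# Orientation Selectivity In Deep Linsker-type Networks: A Square-Root Threshold For The Ground States

Claude

*Autonomous unpublished manuscript*

## Abstract

In Linsker's simulations, a layered Hebbian network driven by white noise develops orientation-selective cells after several center-surround layers, although its rules prefer no direction. We prove a form of this phenomenon for the ground states (the global maximizers of the Lyapunov function) of the continuum model, with the bounds on the weights retained.

Let a cell with a Gaussian arbor of range $R$ and Hebbian constants $k_1=0$, $k_2\le0$ follow $n$ identical circularly symmetric layers. Assume that the power spectrum of these layers has a unique, nondegenerate maximum at a nonzero frequency. If $n$ exceeds a fixed number and $R/\sqrt n\to\infty$, the orientation index of every ground state tends to its largest possible value, 1. If $R\to\infty$ and $R/\sqrt n\to0$, the index stays bounded away from 1.

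The spectral hypothesis holds for Gaussian ON-center cells of average synaptic strength between 0 and 0.6. For a suitable arbor made of two Gaussians, every earlier layer is moreover the unique ground state of its own Hebbian rule. Convergence from random initial weights is not addressed.

**Key Words:** Hebbian learning, Linsker's network, Orientation selectivity, Synaptic arbor density, Symmetry breaking, Ground state.

## 1 Introduction

The most striking finding in Linsker's simulations [9] concerns the last layer. After one all-excitatory layer and four center-surround layers, the afferent receptive field (aRF) of a cell breaks into parallel excitatory and inhibitory bands.

Feng, Pan and Roychowdhury [5] analyzed the model without linearizing it. They characterized its saturated attractors and showed that the synaptic density function (SDF) decides which aRFs can be stable. In the first three layers they found no parameter regime that singles out oriented cells. On the evidence of the simulations, they suggested that deeper layers might have one.

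This paper finds such a regime at the level of ground states. It also determines, up to constant factors, how the arbor range must grow with depth for the selectivity to become perfect.

### 1.1 Formulation Of The Model

We use the continuum form of the dynamics in [5]. Each layer is a copy of $\mathbb R^2$, and an aRF belongs to the set $\Omega$ of measurable functions $\omega:\mathbb R^2\to[-1,1]$. Given an SDF $r\ge0$ and the covariance $Q$ of the preceding layer,

$$\omega_{\tau+1}(x)=f\Big(\omega_\tau(x)+k_1+\int[Q(x-y)+k_2]\,r(y)\omega_\tau(y)\,dy\Big),\tag{1}$$

where $f$ truncates to $[-1,1]$. We do not normalize $r$, since a constant factor can be absorbed into $Q$ and $k_2$. With $\hat F(\xi)=\int Fe^{-ix\cdot\xi}dx$, put

$$d\mu=\frac{|\widehat{r\omega}|^2}{(2\pi)^2}\,d\xi,\qquad V(\omega)=\int\hat Q\,d\mu,\qquad g(\omega)=\int r\omega,\qquad E=V+2k_1g+k_2g^2 .$$

The quantity $V$ is the output variance, and $-E$ is Linsker's energy up to a factor. Equation (1) is projected gradient ascent for $E$, and it does not decrease $E$ when $k_2\int r\ge-2$. A **ground state** is a maximizer of $E$ on $\Omega$. For the smooth covariances below, ground states exist by weak-\* compactness.

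The input layer $\mathcal A$ carries white noise, and layer $\mathcal B$ is all-excitatory with a Gaussian SDF. Then come $n$ layers with a common radial filter $H$, the product of their SDF and their aRF, with $|H(x)|\le Ce^{-c|x|^2}$. Throughout we write $t=|\xi|^2$. The last layer sees the covariance

$$\hat Q_n(\xi)=q_n(t)=e^{-bt}h(t)^n,\qquad h(t)=\hat H(\xi)^2,\quad b>0.\tag{2}$$

The function $h$ is smooth on $[0,\infty)$, has bounded derivatives, and tends to 0 at infinity.

**Definition 1** The filter $H$ is *band-pass* if $h$ attains its maximum at a single point $t_0$, with $t_0>0$ and $h''(t_0)<0$.

**Definition 2** The *orientation index* of a cell in the last layer is

$$\mathcal O(\omega)=\frac1{V(\omega)}\Big|\int e^{2i\arg\xi}\,\hat Q_n\,d\mu\Big|\in[0,1].$$

Here $\hat Q_n|\widehat{r\omega}|^2$ is the squared response of the cell to a sinusoid of frequency $\xi$ presented at layer $\mathcal A$. So $1-\mathcal O$ is the circular variance of the orientation tuning curve, integrated over spatial frequency. A circularly symmetric cell has $\mathcal O=0$.

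### 1.2 Earlier Analyses Of Oriented aRFs

MacKay and Miller [10] explained much of Linsker's simulations through the eigenfunctions of the linearized rule. This approach was developed further in [4, 14], and for interacting cortical cells in [6]. It describes growth before the weights saturate. The criterion of [5] does treat saturation, but it tests one given pattern at a time.

A neighboring literature concerns stripes in isotropic media. Daneri and Runa [3] proved that stripes minimize certain energies consisting of perimeter and a power-law interaction. Recent papers treat the Ohta–Kawasaki and Yukawa energies [12, 2], the second by a calibration. These results concern homogeneous media with a perimeter term.

Our energy has no perimeter term, and it is weighted by an arbor. The weight changes the question, because a pattern that is striped almost everywhere need not be oriented. Concentric rings are an example, and we shall see that they beat straight stripes when $1\ll R\ll\sqrt n$. For $R\gg\sqrt n$ the two have the same energy to leading order. Orientation is therefore decided by a lower-order term, which must be controlled for all patterns at once.

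### 1.3 Summary Of Results

**Main Theorem** *Let $H$ be band-pass. Let the last layer have SDF $e^{-|x|^2/R^2}$ and constants $k_1=0$, $k_2\le0$. There are $n_0$ and $\varepsilon_0>0$, depending only on $b$ and $H$, with the following properties.*

*(a) For every $\varepsilon>0$ there is $L=L(\varepsilon,b,H)$ such that, if $n\ge n_0$ and $R\ge L\sqrt n$, every ground state has $\mathcal O\ge1-\varepsilon$.*

*(b) If $1/\varepsilon_0\le R\le\varepsilon_0\sqrt n$, every ground state has $\mathcal O\le1-\varepsilon_0$.*

The paper is organized as follows.

1. Section 2 proves a sharp bound on the power that a bounded pattern can place near one circle of frequencies (Theorem 1). The deficit in this bound controls the higher harmonics too (Theorem 2). The error caused by the arbor stays bounded as $R\to\infty$, while the energy grows like $R^2$.
2. Section 3 applies these estimates to (2) and proves parts (a) and (b) (Theorems 3–5).
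3. Section 4 shows that Gaussian ON-center cells of average strength in $[0,0.6]$ are band-pass. It then constructs a network in which every earlier layer is itself a unique ground state (Theorem 6).

## 2 General Theorems About Bounded Patterns And Their Spectra

In this section $r\ge0$ is any Schwartz function, and

$$\langle F\rangle=\int r^2F,\qquad N=\int\big(|\nabla r|^2+r|\nabla^2r|\big),\qquad A=\frac4\pi .$$

For $r=e^{-|x|^2/R^2}$ we have $\langle1\rangle=\pi R^2/2$, while $N$ does not depend on $R$. The letters $c,C$ denote positive constants, which are absolute in this section. Sums over $m$ run over the positive odd integers. A *grating* is a pattern

$$\operatorname{sgn}\sin(\mathbf e\cdot x+\varphi)=A\sum_m m^{-1}\sin m(\mathbf e\cdot x+\varphi),\qquad|\mathbf e|=1 .$$

**Lemma 1** *Let $k$ be a Schwartz function and $\omega\in\Omega$. Then*

$$\|r(k*\omega)-k*(r\omega)\|_2\le\sqrt N\int|x||k|\,dx .$$

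*If $k$ is real and even, then, with constants depending on $k$,*

$$\int\hat k\,d\mu=\langle\omega\,(k*\omega)\rangle+O(N),\qquad\int\hat k^2d\mu=\langle(k*\omega)^2\rangle+O(N).$$

**Proof:** We have $\|r(\cdot+y)-r\|_2\le|y|\sqrt N$. This gives the inequality. It also gives the first identity, whose error is $-\frac12\iint k(x-y)(r(x)-r(y))^2\omega(x)\omega(y)$.

For the second identity, apply the first to $k*k$. The quantities $\langle\omega\,(k*k*\omega)\rangle$ and $\langle(k*\omega)^2\rangle$ are the integrals of $k(y)k(y')\omega(x+y)\omega(x+y')$ against

$$\tfrac12[r^2(x+y)+r^2(x+y')]\quad\text{and}\quad\tfrac12[r^2(x)+r^2(x+y+y')],$$

respectively. These weights differ by at most $CN|y||y'|$ in $L^1(dx)$. □

### 2.1 Two Divergence Identities

Let $u$ be real, with $|u|\le B$ and with Fourier transform supported in $\{1/2\le t\le2\}$. It is real analytic and has bounded derivatives. We assume $u\not\equiv0$, so that the zeros of $u$ and of $\nabla u$ form null sets. Define

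$$v=\Delta u+u,\qquad\rho=\sqrt{u^2+|\nabla u|^2},\qquad s=u/\rho,\qquad\sigma=1-s^2,$$

$$Z=\rho^{-1}(\Delta u\,\nabla u-\nabla^2u\,\nabla u),\qquad p=\rho^{-1}Z\cdot\nabla u,\qquad w=|Z|^2-pv .$$

The quantity $\rho^2$ is the classical $P$-function of $\Delta u+u=0$; compare [11]. For a plane wave of wavenumber 1, $\rho$ is the amplitude and $v=Z=0$. Direct differentiation gives

$$\nabla\rho=\frac{v\nabla u}\rho-Z,\quad\rho\nabla s=\nabla u-s\nabla\rho,\quad\nabla\rho\cdot\nabla u=\rho(\sigma v-p),\quad\nabla\rho\cdot Z=-w.\tag{3}$$

Also $|p|\le\sqrt\sigma\,|Z|$ and $w\ge\frac12(|Z|^2-v^2)$.

A *profile* is a continuous, even or odd function on $[-1,1]$ that is smooth on $[0,1]$. Profiles are evaluated at $s$, and $\|F\|$ is the $C^2[0,1]$ norm. For even $F$, put

$$\bar F=\frac2\pi\int_0^{\pi/2}F(\sin\theta)\,d\theta,\qquad\alpha_F=\frac1{\sqrt\sigma}\int_0^s\frac{F(y)-\bar F}{\sqrt{1-y^2}}\,dy .$$

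For odd $F$, put

$$\beta_F=-\frac1\sigma\int_{|s|}^1(1-y^2)F(y)\,dy .$$

Then $\sigma\alpha_F'-s\alpha_F=F-\bar F$ and $(\sigma\beta_F)'=\sigma F$. For $s\ge0$ the integral in $\alpha_F$ equals $-\int_s^1$. The substitution $y=1-(1-s)y'$ then shows that both functions are profiles, and that $\|\alpha_F\|\le C\|F\|$. Moreover $|\beta_F|\le\sigma\|F\|_\infty$.

For any profile $\alpha$ and any odd profile $F$, we have almost everywhere

$$\operatorname{div}(\alpha\nabla u)=\rho(\sigma\alpha'-s\alpha)+(\alpha-s\sigma\alpha')v+s\alpha'p,\tag{4}$$

$$\operatorname{div}(\beta_FZ)=Fp-(\beta_F-sF)\,w/\rho .\tag{5}$$

Identity (4) follows from (3). For (5), let $\nu=\nabla u/|\nabla u|$, and let $a_1,a_2$ be the $(\nu^\perp,\nu^\perp)$ and $(\nu,\nu^\perp)$ entries of $\nabla^2u$. Then

$$Z=\sqrt\sigma\,(a_1\nu-a_2\nu^\perp),\qquad\operatorname{div}(\rho Z)=2\det\nabla^2u=2a_1(v-u-a_1)-2a_2^2.\tag{6}$$

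Hence $\sigma\operatorname{div}(\rho Z)=-2(up+w)$. Combining this with $Z\cdot\nabla\rho=-w$, $Z\cdot\nabla s=p+sw/\rho$ and $\beta_F'=F+2s\beta_F/\sigma$ gives (5).

### 2.2 The Fundamental Harmonic

For $0<\delta\le1/2$ put

$$\lambda=\frac1{\max(\rho,\delta)},\qquad\zeta=\lambda\rho,\qquad d=(\rho-A)^2+v^2+\lambda|Z|^2,\qquad\Theta=\langle uv\rangle .$$

The function $d$ measures how far $u$ is from a plane wave of amplitude $A$. (If $u\equiv0$, set $s=Z=0$. Then $d=A^2$, and the estimates of this section are trivial.)

For a profile $F$, both $\rho F$ and $F\nabla u$ are Lipschitz functions of $(u,\nabla u)$. So $\zeta F$, $\lambda F\nabla u$, $\zeta F\nabla u$ and $\zeta FZ$ are Lipschitz on $\mathbb R^2$. This justifies the integrations by parts below.

**Lemma 2** *Let $\alpha=\alpha_{|s|}$, $\beta=\beta_{s\alpha'}$, $\Phi=\alpha-s\sigma\alpha'$ and $X=\zeta(\alpha\nabla u-\beta Z)$. There is an absolute choice of $\delta$ for which*

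$$|u|-\tfrac A2\rho\le\operatorname{div}X-\zeta v\Phi-c\lambda|Z|^2+Cv^2+\tfrac18(\rho-A)^2\quad\text{a.e.}$$

**Proof:** On $[0,1]$,

$$\alpha=\frac2\pi\frac{\arccos s}{\sqrt{1-s^2}}-1=\frac2\pi\int_0^\infty\frac{dy}{s+\cosh y}-1,$$

so $\alpha'<0$ on the closed interval. Therefore $\beta>0$ for $|s|<1$, and $\gamma=\beta-s^2\alpha'$ is at least some $c_1>0$ on $[-1,1]$. The terms linear in $p$ cancel between (4) and (5), and we obtain

$$\operatorname{div}X=\zeta\big(|u|-\tfrac A2\rho+v\Phi\big)+\lambda\gamma w+1_{\rho<\delta}\big[\zeta\alpha(\sigma v-p)+\lambda\beta w\big].$$

The terms containing $w$ add up to at least $\frac{c_1}2\lambda|Z|^2-C\lambda v^2$. On $\{\rho<\delta\}$ we have $\lambda=1/\delta$, and so

$$|\zeta\alpha(\sigma v-p)|+(1-\zeta)\big||u|-\tfrac A2\rho\big|\le\tfrac{c_1}4\lambda(|Z|^2+v^2)+C_1\delta,$$

with $C_1$ independent of $\delta$. Choose $\delta$ so that $C_1\delta\le\frac18(A-\frac12)^2$. □

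We fix this $\delta$. Let $\Psi$ be an odd profile and $Y=\zeta\Psi$. Let $\mathcal L\Psi=\sigma\Psi''-s\Psi'$, which is the second derivative in $\theta$ when $s=\sin\theta$. By (3) and (4),

$$\nabla Y=\lambda\Psi'\nabla u+P_1,\qquad\operatorname{div}(\lambda\Psi'\nabla u)=\zeta\mathcal L\Psi+P_0,\tag{7}$$

where

$$|P_0|+|P_1|\le C\sup\big(|\Psi|+|\Psi'|+\sqrt\sigma|\Psi''|\big)\sqrt d .$$

Here we used $|p|\le\sqrt\sigma|Z|$ and $\lambda(|v|+|Z|)\le C\sqrt d$. Constants that may depend on $B$ are written $C_B$.

**Lemma 3** *(a) If $F$ is a profile and $X$ is one of $\zeta F\nabla u$, $\lambda F\nabla u$, $\zeta FZ$, then*

$$|\langle\operatorname{div}X\rangle|\le C_B\|F\|_\infty\big(N+\sqrt{N\langle d\rangle}\big).$$

*(b) If $F$ is an odd profile and $F(\sin\theta)=\sum_mF_m\sin m\theta$, then*

$$|\langle\zeta vF\rangle-F_1\Theta/A|\le C\|F\|\big(\sqrt{\langle d\rangle}+\sqrt N\big)\big(\sqrt{\langle v^2\rangle}+B\sqrt N\big).$$

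**Proof:** (a) Take $\|F\|_\infty=1$, and let $\tilde F=\int_0^sF$. Then $F\nabla u=\nabla(\rho\tilde F)-(\tilde F-sF)\nabla\rho$. Replacing $\zeta$ or $\lambda$ by its value at $\rho=A$, we see that each field has the form $\nabla\psi+X'$, with $|\psi|\le C_B$ and $|X'|\le C_B\sqrt d$. Now use

$$\langle\operatorname{div}X\rangle=\int\psi\,\Delta(r^2)-\int2r\nabla r\cdot X' .$$

(b) The function $F(\sin\theta)$ lies in $H^2$ of the circle, so $\sum m|F_m|\le C\|F\|$. Define the polynomial $T_m$ by $T_m(\sin\theta)=\sin m\theta$. The term $m=1$ is handled by $|\zeta s-u/A|\le C|\rho-A|$.

For $m\ge3$, let $\psi=(\Delta+m^2)^{-1}v$. Since the spectrum of $v$ lies in $\{t\le2\}$, we have $m^2\psi=k_{(m)}*v$ for a bounded family of Schwartz kernels $k_{(m)}$. Lemma 1 gives

$$\|r\psi\|_2+\|r\nabla\psi\|_2\le Cm^{-2}\big(\sqrt{\langle v^2\rangle}+B\sqrt N\big).$$

Apply (7) with $\Psi=T_m$, for which $\mathcal LT_m=-m^2T_m$. Two integrations by parts give

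$$\langle vY\rangle=\langle\psi P_0-\nabla\psi\cdot P_1\rangle+\int\nabla(r^2)\cdot\big(\psi\lambda T_m'\nabla u-Y\nabla\psi\big).$$

The Markov and Bernstein inequalities give $|T_m'|\le m^2$ and $\sqrt\sigma|T_m''|\le m^3$. So $|\langle vY\rangle|$ is at most $Cm$ times the product of the two brackets in (b). Summing over $m$ finishes the proof. □

**Theorem 1** *There is a smooth function $G$, supported in $(1/2,2)$, with $0\le G\le G(1)=1$ and the following property. For $\omega\in\Omega$, put*

$$u=G(-\Delta)\omega,\qquad D=\langle d+|u|-\omega u\rangle\ge0 .$$

*Then, for every $r$,*

$$\int G(t)\,d\mu\le\tfrac{A^2}2\langle1\rangle-cD+CN .$$

**Proof:** First let $u$ be any function as in Section 2.1. Since $\frac12\Delta u^2=\rho^2-2u^2+uv$,

$$\langle2|u|-u^2\rangle\le\tfrac{A^2}2\langle1\rangle-\tfrac12\langle(\rho-A)^2\rangle-\tfrac12\Theta+2\langle|u|-\tfrac A2\rho\rangle+C_BN .$$

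Insert Lemmas 2 and 3. The coefficient of $\Theta$ becomes $-\frac12-2\Phi_1/A$. On $[0,\pi/2]$ we have $\alpha(\sin\theta)\cos\theta=1-\cos\theta-2\theta/\pi$, and an integration by parts gives

$$\Phi_1=\frac{12}\pi\int_0^{\pi/2}\Big(1-\cos\theta-\frac{2\theta}\pi\Big)\sin\theta\cos\theta\,d\theta=\frac{12}\pi\Big(\frac12-\frac13-\frac14\Big)=-\frac1\pi .$$

So the coefficient of $\Theta$ vanishes. Young's inequality now yields

$$\langle2|u|-u^2-Mv^2\rangle\le\tfrac{A^2}2\langle1\rangle-c\langle d\rangle+C_BN,\tag{8}$$

where $M$ and $c$ do not depend on $B$.

Let $G=\chi/(1+M(t-1)^2)$, with $\chi$ smooth, supported in $(1/2,2)$, and $0\le\chi\le\chi(1)=1$. Then $u=G(-\Delta)\omega$ is bounded by an absolute constant $B$. Since $\chi\le1$, we have $G\le2G-G^2-M(1-t)^2G^2$. Lemma 1 therefore gives

$$\int G\,d\mu\le\langle2\omega u-u^2-Mv^2\rangle+CN,$$

and (8) finishes the proof. □

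### 2.3 The Higher Harmonics

From now on $u=G(-\Delta)\omega$, and we write $\mathcal D=D+N$. The covariance (2) does not vanish at the higher harmonics of a grating. Its values there are small, but for fixed $n$ they contribute at order $R^2$. We must therefore compute their contribution up to an error $O(\mathcal D)$.

**Lemma 4** *For odd profiles,*

$$\langle pF\rangle=O(\|F\|_\infty\mathcal D),\qquad\langle vF\rangle=F_1\Theta/A+O(\|F\|\mathcal D).$$

*For even profiles, $\langle F\rangle=\bar F\langle1\rangle+c_F\Theta+O(\|F\|\mathcal D)$, where $c_F$ is a bounded linear functional of $F$ alone.*

**Proof:** On $\{\rho\le\delta\}$ we have $d\ge1/2$, so any bounded quantity is $O(d)$ there. Thus (5) gives $\operatorname{div}(\zeta\beta_FZ)=pF+O(\|F\|_\infty d)$. The two odd cases now follow from Lemma 3. For even $F$, (3) and (4) give

$$\operatorname{div}(\lambda\alpha_F\nabla u)=F-\bar F-A^{-1}s(F-\bar F)v+A^{-1}(\alpha_F+s\alpha_F')p+O(\|F\|d).$$

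Apply Lemma 3(a) and the odd cases. □

**Lemma 5** $\ \|r(\omega-\operatorname{sgn}u)\|_{H^{-1}}^2\le C\mathcal D$.

**Proof:** Let $\psi\ge0$ be Lipschitz with compact support, and put $\psi_1=(\psi-r|u|)_+$. Then

$$r|\omega-\operatorname{sgn}u|\,\psi\le r^2(|u|-\omega u)+2r\psi_1 .$$

The function $W=\frac12(\psi^2-\psi_1^2)\operatorname{sgn}u$ is Lipschitz, and

$$\nabla W=(\psi-\psi_1)\operatorname{sgn}(u)\nabla\psi+\psi_1\nabla(ru).$$

The identity $\int\nabla W\cdot\nabla u=-\int W\Delta u$ therefore gives

$$\int r\psi_1|\nabla u|^2\le C(\|\psi\|_{H^1}^2+N).$$

Also $r\psi_1u^2\le C\psi^2$ and $1\le C(\rho^2+|\rho-A|)$. Hence $\int r\psi_1\le C(\|\psi\|_{H^1}^2+\mathcal D)$, and

$$\int r|\omega-\operatorname{sgn}u|\,\psi\le C(\|\psi\|_{H^1}^2+\mathcal D).$$

Take for $\psi$ the modulus of a test function, scaled so that $\|\psi\|_{H^1}^2=\mathcal D$. □

For smooth $K$ on $[0,\infty)$, let $\|K\|_\ell=\max_{j\le\ell}\sup_t(1+t)^\ell|K^{(j)}(t)|$.

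**Theorem 2** *There is an absolute integer $\ell$ such that, for all $K$, $\omega$ and $r$,*

$$\Big|\int K(t)\,d\mu-\frac{A^2}2\langle1\rangle\sum_m\frac{K(m^2)}{m^2}+\Theta\sum_mK'(m^2)\Big|\le C\|K\|_\ell\,\mathcal D .$$

**Proof:** *Step 1: resolvents.* Let $\operatorname{Re}z\ge-1$ and $0<|\operatorname{Im}z|\le1$. Write $C_z$ for any bound of the form $C((1+|z|)/|\operatorname{Im}z|)^C$. Define an odd, complex-valued profile by

$$\Psi(s)=\frac1z\Big(1-\frac{\cos(\sqrt z\arccos s)}{\cos(\pi\sqrt z/2)}\Big),\qquad0\le s\le1 .$$

It satisfies $(z+\mathcal L)\Psi=\operatorname{sgn}s$. Its $C^3[0,1]$ norm is at most $C_z$. Indeed, $(\arccos s)^2$ is smooth on $[0,1]$, $\operatorname{Im}\sqrt z$ is bounded, and

$$|\cos(\pi\sqrt z/2)|\ge|\operatorname{Im}\sqrt z|\ge|\operatorname{Im}z|/(2\sqrt{|z|}).$$

Put $Y=\zeta\Psi$ and $\eta=r\omega-(z+\Delta)(rY)$. By (7),

$$\eta=r(\omega-\zeta\operatorname{sgn}u)-rP_0-\lambda\Psi'\nabla r\cdot\nabla u-\operatorname{div}(rP_1+Y\nabla r).$$

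Lemma 5 gives $\|\eta\|_{H^{-1}}^2\le C_z\mathcal D$. Expanding the bilinear form of $(z+\Delta)^{-1}$, we get

$$\begin{aligned}\int\frac{d\mu}{z-t}&=2\int r^2\omega Y-\int rY\,(z+\Delta)(rY)+\int\eta\,(z+\Delta)^{-1}\eta\\&=\langle2\omega Y-zY^2+\nabla Y\cdot\nabla Y\rangle+O(C_z\mathcal D).\end{aligned}$$

Here we used $\int\nabla(rY)\cdot\nabla(rY)=\langle\nabla Y\cdot\nabla Y\rangle-\int Y^2r\Delta r$.

By (3) and the bound $|Y|\le C_z|u|$, the last integrand equals

$$\big[2\Psi\operatorname{sgn}s-z\Psi^2+\sigma\Psi'^2\big]-\tfrac2As\Psi'^2(\sigma v-p)+O\big(C_z(d+|u|-\omega u)\big).$$

The bracket is an even profile, and the coefficients of $v$ and $p$ are odd profiles. So Lemma 4 gives

$$\int\frac{d\mu}{z-t}=a(z)\langle1\rangle+b(z)\Theta+O(C_z\mathcal D).\tag{9}$$

The functions $a,b$ are continuous, bounded by $C_z$, and independent of $\omega$ and $r$.

*Step 2: general $K$.* We use almost analytic extensions, as in [7]. Extend $K$ to a $C^\ell$ function on $\mathbb R$ that vanishes for $t\le-1$ and has comparable norm. Multiply $\sum_{j<\ell}K^{(j)}(x)(iy)^j/j!$ by a cutoff in $y$ that equals 1 near 0 and is supported in $[-1,1]$. The result $\tilde K(x+iy)$ satisfies

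$$|\bar\partial\tilde K|\le C\|K\|_\ell\,|y|^{\ell-1}(1+|x|)^{-\ell},\qquad K(t)=-\frac1\pi\iint\frac{\bar\partial\tilde K(z)}{z-t}\,dx\,dy .$$

For large $\ell$ we may integrate (9) against $\bar\partial\tilde K$. This gives

$$\int K\,d\mu=a_K\langle1\rangle+b_K\Theta+O(\|K\|_\ell\mathcal D),$$

with $a_K,b_K$ independent of $\omega$ and $r$.

*Step 3: the coefficients.* Take $\omega=\operatorname{sgn}\sin\kappa x_1$ with $\kappa$ near 1, so that $u=AG(\kappa^2)\sin\kappa x_1$. Take $r=e^{-|x|^2/R^2}$, divide by $\langle1\rangle$, and let $R\to\infty$. We obtain

$$\frac{A^2}2\sum_m\frac{K(m^2\kappa^2)}{m^2}=a_K+b_K\frac{A^2}2(1-\kappa^2)+O((\kappa-1)^2).$$

The value and the derivative at $\kappa=1$ identify $a_K$ and $b_K$. □

## 3 The Parameter Regimes For Oriented aRFs

In this section $H$ is band-pass, and constants may depend on $b$ and $H$.

### 3.1 The Covariance Of A Deep Layer

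Let $t_n$ maximize $\sum_mq_n(m^2t)/m^2$ on $[0.9t_0,1.1t_0]$. The terms with $m\ge3$ are exponentially small compared with $q_n(t_0)$. So for large $n$ we have $q_n(t_n)\ge\frac12q_n(t_0)$, and $t_n\to t_0$.

We rescale lengths and multiply $E$ by a positive constant so that $t_n=1$ and $q_n(1)=1$. This changes $R$ by a factor bounded above and below. It preserves $\mathcal O$ and the conditions $k_1=0$, $k_2\le0$. For large $n$, formula (2) gives the following facts.

1. We have $q_n\le C$, and $-Cn\le(\log q_n)''\le-cn$ on a fixed neighborhood of 1.
2. Outside any fixed neighborhood of 1, $(1+t)^\ell q_n^{(j)}(t)$ is exponentially small in $n$, uniformly in $t$ and $j\le\ell$.
3. We have $\sum_mq_n'(m^2)=0$. In particular, $\epsilon_n=q_n'(1)$ is exponentially small.

Put $\Lambda_n=\frac{A^2}2\sum_mq_n(m^2)/m^2$.

**Theorem 3** *There is $n_0$ such that, for $n\ge n_0$, every Schwartz $r\ge0$ and every $\omega\in\Omega$,*

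$$V(\omega)\le\Lambda_n\langle1\rangle-cD-c\int G^2\min\{1,n(t-1)^2\}\,d\mu+CN .$$

*Every grating satisfies $V\ge\Lambda_n\langle1\rangle-CnN$.*

**Proof:** Write $y=t-1$. By facts 1 and 3, on a fixed neighborhood of $y=0$ and for large $n$,

$$1+\epsilon_ny-Cny^2\le q_n\le e^{\epsilon_ny-cny^2}\le1+\epsilon_ny-2c_1\min\{1,ny^2\}.$$

Since $G\ge1-Cy^2$, on a smaller fixed neighborhood we also have $1\le G+c_1\min\{1,ny^2\}$ for large $n$. Let $\phi$ be a smooth cutoff supported there and in $(1/2,2)$, with $0\le\phi\le1$ and $\phi=1$ near $t=1$. Put $K=\phi\epsilon_ny+(1-\phi)q_n$. Then

$$\phi+K-Cn\phi y^2\le q_n\le G+K-c_1\phi\min\{1,ny^2\}.\tag{10}$$

Moreover $\|K\|_\ell\to0$, $K(1)=0$, $K(m^2)=q_n(m^2)$ for $m\ge3$, and $\sum_mK'(m^2)=0$.

Integrate the upper bound in (10), using Theorem 1 for $G$ and Theorem 2 for $K$. For large $n$, the error $C\|K\|_\ell D$ is absorbed by $-cD$. To replace $\phi$ by $G^2$ in the last term, note that $(1-\phi)G^2\le Cy^2G^2$, and that $\int y^2G^2d\mu\le D+CN$ by Lemma 1.

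A grating has $D=\Theta=0$. The last claim follows by applying Theorem 2 to the lower bound in (10). □

### 3.2 Wide Arbors

Theorem 3 forces a ground state to look like a grating near most points. The remaining task is to show that the local directions agree across the arbor.

**Lemma 6** *For all $L,\varepsilon>0$ there is $\eta>0$ with the following property. If $\int_{\mathbb D}(d+|u|-\omega u)<\eta$ on a disc $\mathbb D$ of radius $L$, then some wave $u_0=A\sin(\mathbf e\cdot x+\varphi)$, $|\mathbf e|=1$, satisfies*

$$\|u-u_0\|_{C^2(\mathbb D)}+\|\omega-\operatorname{sgn}u_0\|_{L^1(\mathbb D)}<\varepsilon .$$

**Proof:** Take a sequence for which the integral tends to 0. A subsequence of the functions $u$ converges in $C^2(\mathbb D)$ to a function $u_0$ with $v=0$ and $\rho=A$. By (3), $Z=0$. By (6), $\nabla^2u_0\,\nu^\perp=0$, so $\nu$ is locally constant where $\nabla u_0\ne0$. Thus $u_0$ is a plane wave on an open set, and by analyticity on $\mathbb D$. Finally, $\int_{\mathbb D}|u||\omega-\operatorname{sgn}u|\to0$ gives $\omega\to\operatorname{sgn}u_0$ in $L^1(\mathbb D)$. □

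For a symmetric matrix field $S$, put $\Sigma(S)=S_{11}-S_{22}-2iS_{12}$. With $\bar\partial=\frac12(\partial_1+i\partial_2)$ and $\partial=\frac12(\partial_1-i\partial_2)$,

$$\bar\partial\,\Sigma(S)=-\partial\operatorname{tr}S+(\operatorname{div}S)_1-i(\operatorname{div}S)_2.\tag{11}$$

The second half of the next proof is the kinetic argument of Jabin, Otto and Perthame [8].

**Lemma 7** *Let $\Pi$ be a measurable field of rank-one orthogonal projections on $\mathbb R^2$. Suppose that $\operatorname{div}\Pi\in L^2_{\rm loc}$ and that $\operatorname{div}\Pi$ lies in the range of $\Pi$ almost everywhere. Then $\Pi$ is constant.*

**Proof:** Since $\operatorname{tr}\Pi=1$, (11) and the ellipticity of $\bar\partial$ give $\Sigma(\Pi)\in H^1_{\rm loc}$. Also $|\Sigma(\Pi)|=1$. An $H^1$ map from a disc to the circle has an $H^1$ phase [1]. So $\Pi=\mathbf e_\theta\otimes\mathbf e_\theta$, where $\mathbf e_\theta=(\cos\theta,\sin\theta)$ and $\theta\in H^1_{\rm loc}(\mathbb R^2)$. The range condition says that $\mathbf e_\theta\cdot\nabla\theta=0$.

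For $\psi\in C_c(\mathbb R)$, the field $\int\psi(a)\mathbf e_a1_{\theta>a}\,da$ has divergence $\psi(\theta)\mathbf e_\theta\cdot\nabla\theta=0$. Hence $\mathbf e_a\cdot\nabla1_{\theta>a}=0$ for almost every $a$. For such $a$, the set $\{\theta>a\}$ is a union of lines parallel to $\mathbf e_a$, up to a null set.

Suppose that $\theta$ is not constant. Choose two such values $a<a'<a+\pi$ for which $\{\theta\le a\}$ and $\{\theta>a'\}$ both have positive measure. These sets are unions of lines in two different directions, so they meet in positive measure. But they are disjoint. □

**Theorem 4** *Consider a sequence of triples $(n,R,\omega)$, with $r=e^{-|x|^2/R^2}$, such that*

$$n\ge n_0,\qquad R^2/n\to\infty,\qquad V(\omega)\ge\Lambda_n\langle1\rangle-O(n).$$

*Then $\mathcal O(\omega)\to1$. Along a subsequence there is a unit vector $\mathbf e$ such that, weakly,*

$$\frac\mu{\langle1\rangle}\longrightarrow\frac4{\pi^2}\sum_m\frac{\delta_{m\mathbf e}+\delta_{-m\mathbf e}}{m^2}.\tag{12}$$

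**Proof:** We omit the index of the sequence and pass to subsequences freely.

*Step 1: an approximate solution of the Helmholtz equation.* Theorem 3 gives

$$D+\int G^2\min\{1,n(t-1)^2\}\,d\mu\le Cn=o(R^2).\tag{13}$$

Let $I=\{|t-1|\le n^{-1/2}\}$, $U=(1_IG)(-\Delta)(r\omega)$ and $W=\Delta U+U$. By (13) and Lemma 1,

$$\|U\|_{H^2}\le CR,\qquad\|W\|_{H^1}\le C,\qquad\|\nabla^jU-r\nabla^ju\|_2\le C\sqrt n\quad(j\le2).\tag{14}$$

*Step 2: the local direction.* For a function $F$, let $S[F]=\nabla F\otimes\nabla F-F\nabla^2F$. The wave $u_0$ of Lemma 6 has $S[u_0]=A^2\mathbf e\otimes\mathbf e$. In the variable $X=x/R$, put

$$\Pi_R(X)=A^{-2}S[u](RX),\qquad S_R(X)=A^{-2}S[U](RX),\qquad\varrho(X)=e^{-2|X|^2}.$$

The fields $\Pi_R$ are uniformly bounded, and (14) gives $\|S_R-\varrho\Pi_R\|_{L^1}\to0$.

Fix $L$ and $\varepsilon$. By (13), Fubini's theorem and Markov's inequality, Lemma 6 applies to the disc of radius $L$ about $RX$ for all $X$ outside a set whose measure tends to 0 locally. In particular, the distance from $\Pi_R$ to the rank-one projections tends to 0 locally in measure. Hence $\operatorname{tr}S_R\to\varrho$ in $L^1$.

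*Step 3: compactness.* We have $\operatorname{div}S[U]=W\nabla U-U\nabla W$. So (14) shows that $\operatorname{div}S_R$ is bounded in $L^1(dX)$.

By (11), $\Sigma(S_R)$ is the sum of two terms. The first is minus the Beurling transform of $\operatorname{tr}S_R$. It converges in measure, because this singular integral is of weak type $(1,1)$ [13]. The second is the convolution of $1/(\pi(X_1+iX_2))$ with a sequence bounded in $L^1$, so it is precompact in $L^1_{\rm loc}$.

Along a subsequence, $\Pi_R$ therefore converges locally in measure to a field $\Pi$ of rank-one projections, and $S_R\to\varrho\Pi$ in $L^1$.

*Step 4: the direction is constant.* Let $\Xi$ be a smooth vector field with compact support. Then

$$\int\Xi\cdot\operatorname{div}S_R\,dX=\frac1{A^2R}\int\Xi(x/R)\cdot\big(2W\nabla U-\nabla(UW)\big)\,dx .$$

After an integration by parts, the contribution of $\nabla(UW)$ is $O(1/R)$. In the other term, (14) allows us to replace $\nabla U$ by $r\nabla u$, with error $o(1)$. By Lemma 6,

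$$|\Xi(X)\cdot\nabla u(RX)|\le A|\Pi(X)\Xi(X)|+o(1),$$

where the error is bounded and tends to 0 in measure. Since $\|W\|_2\le C$, the Cauchy–Schwarz inequality gives

$$\Big|\int\varrho\,\Pi:\nabla\Xi\Big|\le C\|\Pi\Xi\|_2,$$

with $C$ independent of $\Xi$. By the Riesz representation theorem, $\operatorname{div}(\varrho\Pi)=\Pi\Xi_0$ for some $\Xi_0\in L^2$. Thus $\operatorname{div}\Pi=\varrho^{-1}\Pi(\Xi_0-\nabla\varrho)$. Lemma 7 shows that $\Pi=\mathbf e\otimes\mathbf e$ for a constant $\mathbf e$.

*Step 5: the spectrum.* In the discs of Step 2, we may now take the approximating grating to have the fixed normal $\mathbf e$. Fix $y\in\mathbb R^2$. In the autocorrelation

$$\int e^{i\xi\cdot y}d\mu=\int r(x)r(x+y)\,\omega(x)\omega(x+y)\,dx,$$

replace $r(x)r(x+y)$ by the mean of $r^2$ over the disc of radius $L$ about $x$. The error is $o(R^2)$. After exchanging the integrals, we have an $r^2$-weighted integral of the disc averages of $\omega(\cdot)\omega(\cdot+y)$.

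Divide by $\langle1\rangle$, pass to the limit, and then let $L\to\infty$. The normalized autocorrelation converges to that of the grating, $\frac8{\pi^2}\sum_mm^{-2}\cos(m\mathbf e\cdot y)$. Lévy's continuity theorem gives (12).

The limit measure has no mass at the origin, so $\int|e^{2i\arg\xi}-e^{2i\arg\mathbf e}|\,d\mu=o(R^2)$. Since $q_n\le C$ and $V\ge cR^2$, we get $\mathcal O\to1$. Every subsequence has a further subsequence with this property, so it holds for the whole sequence. □

**Proof of the Main Theorem, part (a):** Since $k_1=0$ and $k_2\le0$, we have $E\le V$. Equality holds for the grating $\operatorname{sgn}\sin x_1$, which has $g=0$. By Theorem 3, every ground state therefore satisfies $V\ge\Lambda_n\langle1\rangle-Cn$. A sequence of counterexamples with $L\to\infty$ would contradict Theorem 4. □

### 3.3 Narrow Arbors

**Theorem 5** *Let $r=e^{-|x|^2/R^2}$, $k_1=0$ and $k_2\le0$. No sequence of ground states with $R\to\infty$ and $R^2/n\to0$ has $\mathcal O\to1$.*

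**Proof:** Let $I_\kappa(\omega)$ be the integral of $|\widehat{r\omega}|^2$ over the circle $|\xi|=\kappa$ with respect to arc length. Then

$$(2\pi)^2V=\int_{1/2}^2q_n(\kappa^2)I_\kappa\,d\kappa+O(e^{-cn}R^2).$$

The weight $q_n(\kappa^2)\,d\kappa$ on $[1/2,2]$ has mass $M_n\asymp n^{-1/2}$. It is concentrated where $|\kappa-1|=O(n^{-1/2})$, and hence where $|\kappa-1|=o(1/R)$.

*A lower bound from rings.* Let $\omega^\circ=\operatorname{sgn}\cos(|x|-\pi/4)$. Recall that $J_0(y)=\sqrt{2/(\pi y)}\cos(y-\pi/4)+O(y^{-3/2})$. For $|\xi|=1+o(1/R)$ this gives

$$\widehat{r\omega^\circ}(\xi)\sim\frac2\pi\sqrt{\frac2\pi}\int r|x|^{-1/2}dx=2\sqrt{\frac2\pi}\,\Gamma(\tfrac34)R^{3/2}.$$

The mean $\bar\omega=g(\omega^\circ)/\int r$ tends to 0. The pattern $(\omega^\circ-\bar\omega)/(1+|\bar\omega|)$ belongs to $\Omega$, has $g=0$, and has the same asymptotics. Hence ground states satisfy

$$(2\pi)^2V\ge\big(16\,\Gamma(\tfrac34)^2-o(1)\big)M_nR^3.\tag{15}$$

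*An upper bound for oriented patterns.* Suppose that $\mathcal O\to1$, and fix a small $\vartheta>0$. After a rotation, all but $o(V)$ of the variance comes from directions within $\vartheta$ of the $\xi_1$-axis.

Fix $\kappa\in[1/2,2]$, and consider the arc $\{|\xi|=\kappa,\ |\arg\xi|\le\vartheta\}$. By duality, the $L^2$ norm of $\widehat{r\omega}$ on this arc equals $\operatorname{Re}\int r\omega\,e^{-i\kappa x_1}F$, where

$$F(x)=\int_{\rm arc}a(\xi)\,e^{i\kappa x_1-ix\cdot\xi},\qquad\|a\|_{L^2({\rm arc})}=1 .$$

For each $x_1$, Plancherel's theorem in $x_2$ gives

$$\|F(x_1,\cdot)\|_2^2\le2\pi/\cos\vartheta,\qquad\|\partial_1F(x_1,\cdot)\|_2\le C\vartheta^2 .$$

Freeze $rF$ on each period of $e^{-i\kappa x_1}$, and then apply the Cauchy–Schwarz inequality in $x_2$. The norm on the arc is at most

$$\frac2\pi\int r|F|+C\int|\partial_1(rF)|\le\Big(2\sqrt2\,(\pi/2)^{1/4}+O(\vartheta^2+R^{-1})\Big)R^{3/2}.$$

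Square this, add the opposite arc, and let $\vartheta\to0$ after passing to the limit. We get

$$(2\pi)^2V\le(8\sqrt{2\pi}+o(1))M_nR^3 .$$

This contradicts (15), because $8\sqrt{2\pi}<21<24<16\,\Gamma(3/4)^2$. □

Part (b) of the Main Theorem follows. If it failed for $\varepsilon_0=1/j$ for every $j$, we would obtain a sequence that Theorem 5 excludes.

## 4 The Center-Surround Layers

### 4.1 Gaussian ON-Center Cells

The ON-center cell of [5, 9] has filter $H=e^{-|x|^2}\operatorname{sgn}(a-|x|)$, up to scaling. Its average synaptic strength is $1-2e^{-a^2}$.

**Lemma 8** *This filter is band-pass if $0\le1-2e^{-a^2}\le0.6$.*

**Proof:** We have $\log2\le a^2\le\log5$. Write $\hat H=F(\kappa)$, where $\kappa=|\xi|$. Taking the Fourier transform of $\nabla H$ gives

$$2F'+\kappa F=c_0J_1(a\kappa),\qquad c_0=4\pi ae^{-a^2}.$$

Here $F(0)\ge0$ and $2F''(0)=\pi\big(2(1+a^2)e^{-a^2}-1\big)>0$. So $|F|$ is not maximal at 0. At a critical point $\kappa>0$,

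$$F=c_0J_1(a\kappa)/\kappa,\qquad2F''=-c_0aJ_2(a\kappa).$$

Let $j_0=2.404\ldots$ and $j_1=3.831\ldots$ be the first positive zeros of $J_0$ and $J_1$. Integrating the differential equation gives

$$F(j_0/a)\ge\frac{c_0}{2a}e^{-j_0^2/(4a^2)}\ge0.08\,c_0a .$$

The last inequality needs checking only at the two extreme values of $a$, since $ye^{-y}$ is unimodal.

On the other hand, $|J_1(y)/y|<0.07$ for $y\ge j_1$; the extreme value is $-0.0661\ldots$, at the first zero of $J_2$. So every maximum of $|F|$ has $0<a\kappa<j_1$. In this interval $J_1$ and $J_2$ are positive. Every critical point there is thus a nondegenerate local maximum with $F>0$, and there can be only one. □

### 4.2 A Network In Which Every Layer Is A Ground State

Lemma 8 takes the ON-center pattern as given. We now show that the Hebbian rule can itself select a band-pass ON-center cell at every depth. The SDF will be radial and decreasing, as required in [5]. Let $\gamma_\epsilon=(\pi\epsilon^2)^{-1}e^{-|x|^2/\epsilon^2}$.

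Give layer $\mathcal B$ the SDF $\gamma_1$, with $k_1>0$ and $k_2=0$. Then $E=\int\gamma_1^2\omega^2+2k_1g$, whose unique maximizer is $\omega\equiv1$. This gives $b=1/2$ in (2).

**Theorem 6** *There are $a,\epsilon>0$ with the following property. Let*

$$r=\gamma_\epsilon+3\epsilon^2\gamma_1,\qquad\omega_*=\operatorname{sgn}(a-|x|),\qquad H=r\omega_* .$$

*Then $H$ is band-pass. Moreover, for every $n\ge0$ there are constants $k_1$ and $k_2<0$ for which $\omega_*$ is the unique ground state for the covariance $Q_n$ and the SDF $r$.*

**Proof:** We choose $a$ small, and then $\epsilon$ small depending on $a$.

*Step 1: the filter.* We have

$$H=\gamma_\epsilon-3\epsilon^2\gamma_1+6\epsilon^2\gamma_11_{|x|<a}-2\gamma_\epsilon1_{|x|>a}.$$

So, as a function of $t$,

$$\hat H=e^{-\epsilon^2t/4}-3\epsilon^2e^{-t/4}+O(a^2\epsilon^2)\quad\text{in }C^2[0,\infty).$$

On $[0,20]$, the function $(1-\hat H)/\epsilon^2$ is $C^2$-close to $t/4+3e^{-t/4}$. The latter has positive second derivative, is below $2.2$ on $[3,5]$, and is above $2.5$ on $[0,1]$. For $t\ge20$ we have $|\hat H|\le1-4\epsilon^2$. Thus $H$ is band-pass, and

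$$\min_{[3,5]}h\ge\sup_{t\notin[1,20]}h .\tag{16}$$

*Step 2: bounds uniform in depth.* Let $\nu_n$ be the probability measure proportional to $\hat Q_n\,d\xi$. By (16), it gives mass at least $c$ to $\{1\le t\le20\}$, and its density elsewhere is at most $Ce^{-t/2}$. These constants are absolute.

The normalized covariance $\bar Q=Q_n/Q_n(0)$ has radial profile $\bar Q(y)=\int J_0(|\xi|y)\,d\nu_n$. Its derivatives up to order two are uniformly bounded. Using $J_1(y)\ge y/2-y^3/16$, we find absolute constants $a_0,c>0$ such that

$$\bar Q'(y)\le-cy\quad(y\le a_0),\qquad\bar Q(y)\le1-c\quad(y\ge a_0).$$

Take $a<a_0/2$ so small that $\bar Q(a)>1-c/2$. As $\epsilon\to0$, we have $\|\bar Q*H-\bar Q\|_{C^1}\to0$, uniformly in $n$. Let $l$ be the value of $\bar Q*H$ on $|x|=a$, and put $F=\bar Q*H-l$. For small $\epsilon$,

$$F\omega_*\ge c_a\min\{1,\big||x|-a\big|\},$$

where $c_a>0$ does not depend on $n$ or $\epsilon$.

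*Step 3: comparison.* Choose $k_2=-2Q_n(0)$ and $k_1=-k_2g(\omega_*)-lQ_n(0)$. Let $\omega=\omega_*+\eta\in\Omega$. Then $\eta\le0$ in the core and $\eta\ge0$ in the surround. Let $m_-$ and $m_+$ be the integrals of $r|\eta|$ over these two regions, and put

$$T=\int r|\eta|\min\{1,\big||x|-a\big|\}.$$

Since $|\bar Q|\le1$,

$$\frac{E(\omega)-E(\omega_*)}{Q_n(0)}\le-2c_aT+(m_++m_-)^2-2(m_+-m_-)^2\le-2c_aT+8m_+^2 .$$

For every $y>0$, the integral of $r$ over $\{a<|x|<a+y\}$ is at most $C_2\epsilon^2\min\{1,y\}$. Take $y=m_+/(4C_2\epsilon^2)\le1/2$. This annulus then carries at most half of $m_+$, so

$$T\ge ym_+/2=m_+^2/(8C_2\epsilon^2).$$

For small $\epsilon$ we conclude that $E(\omega)-E(\omega_*)\le-c_aQ_n(0)\,T$. This is negative unless $\eta=0$. □

**Corollary 1** *Consider the network of Theorem 6, followed by a last layer with SDF $e^{-|x|^2/R^2}$, $k_1=0$ and $k_2\le0$. Let each layer in turn take a ground state. Then layer $\mathcal B$ is all-excitatory, the next $n$ layers are ON-center, and the last layer obeys both parts of the Main Theorem.*

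## 5 Concluding Remarks

### 5.1 Depth And The Synaptic Arbor

Depth and arbor range play separate parts. Depth narrows the spectrum to a ring of width $n^{-1/2}$, and this favors stripes. A cell with $1\ll R\ll\sqrt n$ cannot resolve that width, and concentric rings then outperform every sharply oriented pattern. A cell with $R\gg\sqrt n$ does resolve it. This gives the bound $\|W\|_2\le C$ in (14), which forces all the stripes to share one direction.

### 5.2 Ground States And The Dynamics

Theorem 4 covers more than exact maximizers. In the normalization of Section 3, it applies to every pattern with $E\ge\max E-Cn$. When $-2\le k_2\int r\le0$, this set is invariant under (1), so a trajectory that enters it remains oriented. We have not shown that random initial weights lead into this set, and other attractors may coexist with it.

### 5.3 Scope

The number $n_0$ has not been evaluated, so the theorem does not cover Linsker's particular choice of four center-surround layers. Part (b) rules out perfect selectivity, but it does not assert circular symmetry. Theorem 4 aligns the direction of the stripes, but it does not assert that their phase is constant across the arbor. The range $R\asymp\sqrt n$ and the biased case $k_1\ne0$ are not treated.
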